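\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathcal N}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\title{Quantum Domain Decomposition for High-Contrast Diffusion\\
without Computing the Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost bounds of existing quantum finite element solvers grow polynomially with the contrast of the diffusion coefficient. In classical domain decomposition, a high contrast often damages only a few eigenvalues, and a coarse space removes them. We show that a quantum computer can profit from this structure without constructing the coarse space.

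We consider $\mathbb Q_1$ elements on a Cartesian mesh with $\NN$ vertices, in two or three dimensions, and a scalar coefficient given by an oracle. Suppose that an Additive Schwarz preconditioner with bounded overlap and Bramble--Pasciak--Xu local solves has condition number at most $\kappa$ once the $k$ smallest eigenvalues are discarded. First, for every fixed $\gamma>0$, we estimate a linear functional of the solution with $\NN^{1/2+\gamma}\sqrt{(k+1)\kappa}$ queries, up to polylogarithmic factors. The contrast enters only through these factors. The error is a fixed fraction of the $\ell^1$ norm of the data times a given maximum-norm bound on the solutions. Second, in three dimensions and for every $k$ above an absolute constant, we prove that $\Omega(\sqrt{\NN k})$ quantum queries and $\Omega(\NN)$ classical queries are necessary, already for $\kappa=\cO(\log^2\NN)$. Finally, we show that for general sparse positive definite matrices, a single small eigenvalue can force a linear number of quantum queries.
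\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion in fractured rock or in a composite material is governed by a coefficient that varies over many orders of magnitude. Its finite element discretization is ill-conditioned for two reasons: the mesh is fine, and the ratio $\chi$ between the extreme values of the coefficient, called the contrast, is large. Both matter for quantum linear system solvers \cite{HHL,GSLW}, whose cost grows with the condition number.

Preconditioning has dealt with the mesh. Deiml and Peterseim \cite{DP} block-encode the system preconditioned by the Bramble--Pasciak--Xu (BPX) method \cite{BPX}, and obtain a cost that is polylogarithmic in the number of unknowns. Their approach has been applied to numerical homogenization \cite{BDP} and to an eigenvalue problem \cite{Childs}. Fressart, Nowak and Spillane \cite{FNS} extend it to two-level Additive Schwarz, given a block-encoding of the coarse correction. Suresh \cite{Suresh} treats periodic two-phase media. In this line of work the cost bounds remain polynomial in $\chi$. Kath, Pechan and O'Malley \cite{KPO} obtain a factor $\sqrt\chi$ for fracture flow and identify it as a key obstacle. Such a bound exceeds the cost of reading the whole coefficient once $\chi$ exceeds the square of the number of elements.

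Classical solvers are often far less sensitive. Large jumps may create only a few small eigenvalues of the preconditioned operator \cite{GH,XZ}. The conjugate gradient method tolerates these \cite{AL}, and spectral coarse spaces remove them \cite{GE,GenEO}. It is suggested in \cite[Section 3.4]{FNS} that coarse spaces may be poorly suited to quantum computers, and that the isolated eigenvalues might be removed in some other way. This raises a precise question. If only $k$ eigenvalues are small, and the medium is not known in advance, what is the quantum cost of the problem?

We answer this question for scalar diffusion on a Cartesian mesh with $\NN$ vertices, in dimension two or three. Assume that some BPX or Schwarz--BPX preconditioner has condition number at most $\kappa$ after its $k$ smallest eigenvalues are discarded. This holds, in particular, whenever some coarse space of dimension $k$ brings the condition number down to $\kappa$. Theorem~\ref{th:main} then estimates a linear functional of the solution with
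\begin{equation}\label{eq:intro}
\tO\Big(\NN^{1/2+\gamma}\sqrt{(k+1)\,\kappa\,\nu}\;\epsilon^{-5}\Big)
\end{equation}
queries to the coefficient, for any fixed $\gamma>0$. Here $\nu$ counts overlapping basis functions and is $\cO(\log\NN)$ in the usual cases. The error is $\epsilon$ times the $\ell^1$ norm of the data times a given maximum-norm bound on the solutions (Problem~\ref{pb:main}). The contrast appears only inside logarithms. The algorithm is told neither the preconditioner nor the coarse space, and it computes neither.

In three dimensions, for polylogarithmic $\kappa$ and a small constant $\epsilon$, the dependence of \eqref{eq:intro} on $\NN$ and $k$ is optimal up to the factor $\NN^\gamma$, and classical algorithms need $\Omega(\NN)$ queries (Theorem~\ref{th:lower}). In this regime the quantum complexity is therefore, up to that factor, the geometric mean of the sizes of the fine and coarse spaces. We do not claim that the dependence on $\kappa$ or $\epsilon$ is optimal. At low contrast the earlier algorithms are much faster than ours.

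The small eigenvalues cannot simply be discarded, since they may carry the solution. We change the problem instead. Each subdomain, on each of several levels, receives its own copy of the medium, scaled down until its total conductance is moderate. The heart of the proof is that a bound on the \emph{number} of small eigenvalues makes this rescaling harmless, however small those eigenvalues are. The argument uses the fact that current flows from high to low potential.

Some such structure is needed. Quantum solvers with instance-dependent bounds are known for general matrices \cite{DLS,Li,YZ}, but Proposition~\ref{prop:general} shows that no general solver can turn a count of small eigenvalues into a sublinear cost. The closest quantum algorithms to ours are those for electrical networks \cite{Belovs,IJ,Wang}, from which we take the use of minimum-energy flows. Their bounds involve the total conductance or the spectral gap, and hence the contrast. Quantum sparsification \cite{AdW} tolerates arbitrary weights but gives no gain on sparse graphs. Two ingredients of our analysis have classical precedents. Truncations of a single function are used to bound higher eigenvalues in \cite{Kwok}, and the length of electrical flows is studied in \cite{SRS}.

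Section~\ref{sec:FEM} states the problem and writes it as an electrical network. Section~\ref{sec:DD} introduces the spectral hypothesis and the rescaled problem, and proves that the rescaling preserves the answer. Section~\ref{sec:quantum} gives the quantum algorithm, together with a simpler variant for general meshes. Section~\ref{sec:lower} contains the lower bounds.

\paragraph{Notation}
The distance $|x-y|$ between points is taken in the maximum norm. Eigenvalues are numbered in increasing order, and $\delta_x$ is the coordinate vector of a vertex $x$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Constants hidden in $\lesssim$ and $\cO$ depend at most on $\gamma$, or on the number $m$ of levels that it determines. The symbol $\tO$ also hides a power of $\log(\NN\chi\kappa\nu/\epsilon)$, with an exponent that depends only on $\gamma$.

\section{Finite element setting}\label{sec:FEM}

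\subsection{Diffusion equation}

Let $d\in\{2,3\}$. We scale the mesh size to one, so that $\Omega=\prod_{s=1}^d(0,n_s)$ with integers $n_s\ge2$. Put $n=\min_s n_s$ and $\NN=\prod_s(n_s+1)$. We consider
\[
-\nabla\cdot\rho\nabla u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
The coefficient is scalar and takes a constant value $\rho_K\in[\rho_{\min},\rho_{\max}]$ on each element $K$. The two bounds are known and positive, and $\chi=\rho_{\max}/\rho_{\min}$. Let $A$ be the $\mathbb Q_1$ stiffness matrix. We identify a finite element function with its vector of nodal values, which vanish on $\partial\Omega$. Accordingly, $\delta_x=0$ for $x\in\partial\Omega$.

\begin{problem}\label{pb:main}
We are given $\epsilon\in(0,1)$, numbers $\beta,U>0$, and oracles for $\rho$ and for the entries of two vectors $b,w$ such that
\[
\|b\|_1,\ \|w\|_1\le\beta,\qquad \|A^{-1}b\|_\infty,\ \|A^{-1}w\|_\infty\le U .
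\]
Output $w^\top A^{-1}b$ with error at most $\epsilon\beta U$, with probability at least $2/3$.
\end{problem}

The coefficient oracle maps $|K\rangle|y\rangle$ to $|K\rangle|y\oplus\rho_K\rangle$, and the other two are of the same kind. The product $\beta U$ is the natural bound on $|w^\top A^{-1}b|$. For example, if $w=b$ is the load vector of $f=1$, the task is to find the mean of the solution to within $\epsilon$ times a bound on its maximum.

\subsection{Network form of the linear system}

The $\mathbb Q_1$ element matrix of the Laplacian has zero row sums and nonpositive off-diagonal entries. For $d=2$ these are $-1/6$ along sides and $-1/3$ along diagonals. For $d=3$ they are $0$ along sides and $-1/12$ along face and body diagonals. Hence
\[
v^\top Av=\sum_{e=\{x,y\}}c_e\,(v(x)-v(y))^2 ,
\]
where the sum runs over the edges of a known graph of bounded degree. Every edge has $|x-y|=1$, and its conductance $c_e>0$ is computed with $\cO(1)$ queries. Define
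\[
D_x=\sum_{e\ni x}c_e,\qquad V(x,a)=\int_{\{\xi\in\Omega:\,|\xi-x|\le a\}}\rho(\xi)\,\mathrm d\xi .
\]
The entries above give, for every vertex $x$ and every edge $e\ni x$,
\begin{equation}\label{eq:degree}
\rho_{\min}/12\le c_e\le D_x=\tfrac83\,V(x,\tfrac12).
\end{equation}

Until the end of Section~\ref{sec:DD} we fix $b$ with $\|b\|_1\le\beta$ and put $u=A^{-1}b$. We orient each edge $e=(x,y)$ so that its drop $\Delta_e=u(x)-u(y)$ is nonnegative. Its current is $f_e=c_e\Delta_e$.

\begin{lemma}[Currents]\label{lem:current}
\leavevmode
\begin{enumerate}
\item[(i)] If $s$ is not a nodal value of $u$, the edges with $u(y)<s<u(x)$ carry a total current of at most $\beta$. Thus $f_e\le\beta$. Moreover, if $\psi$ is Lipschitz and $\psi(0)=0$, the vector $v$ with entries $\psi(u(x))$ satisfies $v^\top Av\le\beta\int_{\mathbb R}\psi'^2$.
\item[(ii)] There are paths $\pi$, along which $u$ strictly decreases, and weights $\tau_\pi>0$, such that $f_e=\sum_{\pi\ni e}\tau_\pi$ and $\sum_\pi\tau_\pi\le\beta$. They satisfy $\sum_\pi\tau_\pi\sum_{e\in\pi}\Delta_e=b^\top u$.
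\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_+$ and $b_-$ be the positive and negative parts of $b$. For $s>0$, summing $Au=b$ over $\{u>s\}$ shows that the current across level $s$ is at most $\|b_+\|_1$. For $s<0$, summing over $\{u<s\}$ bounds it by $\|b_-\|_1$. By the Cauchy--Schwarz inequality,
\[
c_e(v(x)-v(y))^2\le f_e\int_{u(y)}^{u(x)}\psi'^2 ,
\]
and summing over the edges proves (i).

The current is acyclic, so it decomposes into paths from vertices with positive net outflow to vertices with negative net outflow. The interior sources contribute a weight of $\|b_+\|_1$. All current leaving a boundary vertex crosses the negative levels close to zero, so the boundary sources contribute at most $\|b_-\|_1$. Finally, $\sum_ef_e\Delta_e=u^\top Au=b^\top u$.
\end{proof}

\section{Domain decomposition}\label{sec:DD}

\subsection{Preconditioners with isolated eigenvalues}

A \emph{hat} is a function
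\[
\phi_{R,z}(\xi)=\prod_{i=1}^d\big(1-|\xi_i-z_i|/R\big)_+ ,
\]
where $R\ge1$ is an integer, $z$ is a vertex, and the support lies in $\overline\Omega$. Hats belong to the finite element space. We consider preconditioners of the form
\begin{equation}\label{eq:H}
H=\sum_{\phi\in\Phi}\mu_\phi\,\phi\phi^\top,\qquad \mu_\phi>0,
\end{equation}
where $\Phi$ is a nonempty family of hats, at most $\nu$ of which are nonzero at any vertex.

BPX with $L$ levels has this form, with $\nu\le2^dL$. So does one-level Additive Schwarz with BPX local solves, as in \cite{FNS}, with $\nu\le2^dLN_C$, where $N_C$ is the coloring constant. The weights are arbitrary. They may be the constant-coefficient weights of \cite{DP,FNS}, or the diagonal scaling $\mu_\phi=1/\phi^\top A\phi$.

\begin{hypothesis}\label{hyp}
There is a preconditioner of the form \eqref{eq:H}, possibly depending on $\rho$, such that $\lambda_{\max}(HA)\le\kappa\,\lambda_{k+1}(HA)$.
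\end{hypothesis}

\begin{remark}[Coarse spaces]\label{rem:coarse}
Let $H_2=H+Z(Z^\top AZ)^{-1}Z^\top$, where $Z$ has $k$ columns. Then $\lambda_{\max}(HA)\le\lambda_{\max}(H_2A)$, and $\lambda_{k+1}(HA)\ge\lambda_{\min}(H_2A)$ by interlacing. Hypothesis~\ref{hyp} therefore holds as soon as there exists a coarse space of dimension $k$ for which the extreme eigenvalues of $H_2A$ have ratio at most $\kappa$.
\end{remark}

We assume Hypothesis~\ref{hyp} in the rest of this section, and scale $H$ so that $\lambda_{\max}(HA)=1$. The spectral decomposition of $A^{1/2}HA^{1/2}$ then gives
\begin{equation}\label{eq:sandwich}
H\preceq A^{-1}\preceq\kappa H+E,\qquad E\succeq0,\quad\operatorname{rank}E\le k .
\end{equation}
The first inequality implies that $\mu_\phi\,\phi^\top A\phi\le1$ for each $\phi\in\Phi$.

\subsection{Steep drops of the potential}

For a vertex $x$ and $r\ge1$, let
\[
g_r(x)=\max_{1/2\le a\le\min(r,n)}\frac{a^2}{V(x,a)} .
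\]
This number is small when the medium around $x$ is highly conductive on average at all scales up to $r$. The ratio $a^2/V(x,a)$ is familiar from Green's function estimates for degenerate elliptic equations \cite{FJK}.

\begin{lemma}\label{lem:twopoint}
If $r\ge1$ and $|x-y|\le r$, then
\[
(\delta_x-\delta_y)^\top H(\delta_x-\delta_y)\le1152\,\nu\,\max\big(g_r(x),g_r(y)\big).
\]
\end{lemma}

\begin{proof}
At most $2\nu$ hats contribute. Let $\phi=\phi_{R,z}$ be one of them, and assume by symmetry that $\phi(x)>\phi(y)$. Put $s_i=R-|x_i-z_i|\ge1$, $s=\min_is_i$ and $a=\min(s,r)/2$. Since $\phi(y)\ge\phi(x)\prod_i(1-r/s_i)_+$, we have
\[
\phi(x)-\phi(y)\le\phi(x)\min(1,dr/s)\le 2da\,\phi(x)/s .
\]
On the cube $|\xi-x|\le a$, each factor of $\phi$ is at least half its value at $x$. There, the derivative of $\phi$ in a direction $i$ with $s_i=s$ has modulus at least $2^{1-d}\phi(x)/s$ almost everywhere. Hence $\phi^\top A\phi\ge4^{1-d}\phi(x)^2s^{-2}V(x,a)$, and
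\[
\mu_\phi(\phi(x)-\phi(y))^2\le4^dd^2\,\frac{a^2}{V(x,a)}\le576\,g_r(x).\qedhere
\]
\end{proof}

Put $\Gamma=2304\,\nu\kappa$. We call a pair of vertices $(x,y)$ \emph{steep} if, for some $r\ge\max(1,|x-y|)$,
\[
u(x)-u(y)\ge\Gamma\beta\,\max\big(g_r(x),g_r(y)\big).
\]
The next lemma is the only place where the number of small eigenvalues is used.

\begin{lemma}[Steep pairs are few]\label{lem:steep}
Let $(x_i,y_i)$, $1\le i\le N$, be steep pairs whose intervals $I_i=(u(y_i),u(x_i))$ are disjoint. Then $N\le2k$.
\end{lemma}

\begin{proof}
Let $\psi_i(s)=\int_0^s\one_{I_i}$, and put
\[
v_i=\frac{\psi_i(u)}{\sqrt{\beta|I_i|}},\qquad
h_i=\sqrt{\frac{\beta}{|I_i|}}\,(\delta_{x_i}-\delta_{y_i}).
\]
Then $h_i^\top v_j$ equals $1$ if $i=j$ and $0$ otherwise. For $a\in\mathbb R^N$, let $v=\sum a_iv_i$ and $h=\sum a_ih_i$. Lemma~\ref{lem:current}(i) gives $v^\top Av\le\|a\|_2^2$. Therefore
\[
\|a\|_2^2=h^\top v\le(h^\top A^{-1}h)^{1/2}\,\|a\|_2 ,
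\]
which means that the matrix $(h_i^\top A^{-1}h_j)$ dominates the identity. By \eqref{eq:sandwich}, the positive semidefinite matrix $(\kappa\,h_i^\top Hh_j)$ has at least $N-k$ eigenvalues greater than or equal to $1$. Its diagonal entries are at most $1/2$ by Lemma~\ref{lem:twopoint}. Taking the trace gives $N-k\le N/2$.
\end{proof}

We apply this count along a single path. Fix an integer $m\ge2$, and put
\[
B=\max\big(4,\lceil\NN^{1/m}\rceil\big),\qquad r_i=B^i,\qquad q=\log_2(12\NN\chi)+2 .
\]
Let $x_0,\dots,x_\ell$ be a path along which $u$ strictly decreases, so that $\ell<r_m$. Write $e_l=(x_{l-1},x_l)$ and $\Delta_l=\Delta_{e_l}$. A \emph{segment of order $j$} is a nonempty set
\[
J=\{ar_j+1,\dots,(a+1)r_j\}\cap\{1,\dots,\ell\},
\]
and the integer $a$ is its position. It is \emph{interior} if $J^+=\{(a-1)r_j+1,\dots,(a+2)r_j\}$ is contained in $\{1,\dots,\ell\}$. At most three segments of each order are not interior. For an interior segment let $\Delta(J)=\sum_{l\in J^+}\Delta_l$. A segment of order $j$ is \emph{good} if it is interior and
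\begin{equation}\label{eq:good}
\Delta(J)\le2\Gamma\beta\,g_{r_{j+1}}(x_l)\qquad\text{for all }l\in J .
\end{equation}

\begin{lemma}[Partition of a path]\label{lem:path}
The set $\{1,\dots,\ell\}$ can be partitioned into at most $2mB(k+1)(5q)^m$ segments, each of which is good or consists of one index.
\end{lemma}

\begin{proof}
Start from the single segment of order $m$, which is not interior. Split each segment of positive order that is not good into its at most $B$ subsegments of the next lower order, and repeat. Let $N_j$ be the number of segments of order $j$ that occur and are not good. Thus $N_m=1$, and the final partition has at most $B\sum_{j=1}^mN_j$ parts.

Fix $j<m$, and consider the interior segments counted by $N_j$. Each has a \emph{witness}, that is, a vertex $x_l$ at which \eqref{eq:good} fails. We have $g_r\ge1/(4\rho_{\max})$, and $\Delta_l\le12\beta/\rho_{\min}$ by \eqref{eq:degree} and Lemma~\ref{lem:current}(i). These segments therefore satisfy
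\[
\beta/\rho_{\max}\le\Delta(J)\le12\NN\beta/\rho_{\min}.
\]
Sort them into at most $2q$ classes, according to $\lfloor\log_2\Delta(J)\rfloor$ and the parity of the position.

Let $J_1,J_2,J_3$ be successive members of one class with the same parent segment. Let $x$ and $y$ be the witnesses of $J_1$ and $J_3$. Then $|x-y|\le r_{j+1}$, and $J_2^+$ lies between $J_1$ and $J_3$. It follows that
\[
u(x)-u(y)\ge\Delta(J_2)\ge\tfrac12\max\big(\Delta(J_1),\Delta(J_3)\big)
>\Gamma\beta\max\big(g_{r_{j+1}}(x),g_{r_{j+1}}(y)\big),
\]
so $(x,y)$ is steep. A parent with $a$ members of the class thus yields at least $(a-2)/2$ steep pairs: use its first and third members, its third and fifth, and so on. Since $u$ decreases along the path, all pairs obtained from one class have disjoint intervals. By Lemma~\ref{lem:steep}, the class has at most $4k+2N_{j+1}$ members.

We conclude that $N_j\le3+2q(4k+2N_{j+1})$. This gives $N_j+2k+1\le5q(N_{j+1}+2k+1)$, and hence $N_j\le2(k+1)(5q)^m$.
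\end{proof}

\subsection{Subdomains and the rescaled network}\label{sec:network}

The subdomains used by the algorithm are fixed in advance and are unrelated to $H$. A \emph{level} is an integer $1\le i\le m-1$ with $r_i\le n$. For each level, tile the set of vertices by cubes of $r_i^d$ vertices, cut off at the boundary. There are at most $8\NN/r_i^d$ tiles. The vertices within distance $3r_i$ of a tile form a \emph{subdomain} $P$ of level $i$. Each vertex belongs to $\cO(1)$ subdomains. If $P_i(x)$ denotes the subdomain whose tile contains $x$, then
\begin{equation}\label{eq:balls}
\{y:|y-x|\le3r_i\}\subset P_i(x)\subset\{y:|y-x|\le4r_i-1\}.
\end{equation}
Let $D(P)=\sum_{x\in P}D_x$, and let $W_P$ be any numbers such that
\begin{equation}\label{eq:W}
D(P)\le W_P\le128\,D(P).
\end{equation}

Assume that $\|u\|_\infty\le U$. We define a threshold $t$ and a leakage rate $\eta$ by
\begin{equation}\label{eq:param}
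\Lambda=B^3\,\Gamma\,(k+1)(5q)^m,\qquad
t=\frac{\Lambda\beta}{\epsilon U},\qquad
\eta=\frac{\epsilon^2}{\NN\Lambda}.
\end{equation}
The scaling factors of an edge $e$ and of a subdomain $P$ of level $i$ are
\[
\theta_e=\min\Big(\frac1\epsilon,\frac t{c_e}\Big),\qquad
\theta_P=\min\Big(\frac1\epsilon,\frac{t\,r_i^2}{W_P}\Big).
\]
The rescaled network has a \emph{base node} $(0,x)$, of level $0$, for each vertex $x$. It also has a node $(P,x)$, of the level of $P$, for each subdomain $P\ni x$. The base nodes on $\partial\Omega$ are grounded. We give the nodes the weights
\[
p(0,x)=t,\qquad p(P,x)=\theta_PD_x/r_i^2 .
\]
By \eqref{eq:W},
\begin{equation}\label{eq:ports}
\sum_{x\in P}p(P,x)\le t .
\end{equation}
There are three kinds of edges $\be$, with conductances $c_\be$.
\begin{itemize}
\item \emph{Copies.} Each edge $e=(x,y)$ has a copy from $(0,x)$ to $(0,y)$, with conductance $\theta_ec_e$. If $x,y\in P$, it also has a copy from $(P,x)$ to $(P,y)$, with conductance $\theta_Pc_e$.
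\item \emph{Links.} A node $(P,x)$ of level $i$ is joined to $(P_{i-1}(x),x)$, or to $(0,x)$ if $i=1$. We call this a link of level $i$ over $x$. Its conductance is the smaller of the weights of its two ends.
\item \emph{Leaks.} Each node $\bx$ that is not grounded is joined to the ground. The conductance is $\sigma_\bx=\eta r_i^dp(\bx)$ at level $i\ge1$, and $\sigma_\bx=\eta t+\epsilon|b_x|/U$ for $\bx=(0,x)$.
\end{itemize}
The base copy caps every conductance at $t$. This alone would spoil a long thin channel. The copy in a large subdomain preserves such a channel, because its scaling depends only on the total conductance $D(P)$.

A flow $F=(F_\be)$ is \emph{admissible} if its net outflow is $b_x$ at each interior base node $(0,x)$ and zero at each node $(P,x)$. Let $\bar F_e$ be the sum of $F_\be$ over all copies of $e$. The rescaled problem is
\begin{equation}\label{eq:E}
\mathcal E=\min_{F\text{ admissible}}\Big(\sum_e\frac{\bar F_e^2}{c_e}+\sum_\be\frac{F_\be^2}{c_\be}\Big).
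\end{equation}
The first sum is the energy in the true medium. The second is a penalty, which will make the problem well-conditioned.

\begin{theorem}[The rescaling preserves the energy]\label{th:rescale}
Assume Hypothesis~\ref{hyp}, $\|b\|_1\le\beta$, $\|A^{-1}b\|_\infty\le U$ and \eqref{eq:W}. Then
\[
|\mathcal E-b^\top A^{-1}b|\lesssim\epsilon\beta U .
\]
\end{theorem}

\begin{proof}
We first bound $\mathcal E$ from below. Multiply the conservation law at each node over $x$ by $u(x)$, and sum. The links cancel, so every admissible flow satisfies
\[
b^\top u=\sum_e\bar F_e\Delta_e+\sum_\bx F_{\mathrm{leak}(\bx)}\,u(x).
\]
Young's inequality gives $2b^\top u\le\mathcal E+u^\top Au+U^2\sum_\bx\sigma_\bx$. By \eqref{eq:ports} and the number of tiles,
\[
\sum_\bx\sigma_\bx\le8m\NN\eta t+\epsilon\beta/U=(8m+1)\,\epsilon\beta/U .
\]
Hence $\mathcal E\ge b^\top u-(8m+1)\epsilon\beta U$.

For the upper bound, we construct an admissible flow with $\bar F=f$ and with penalty $\lesssim\epsilon\beta U$. This suffices, since $\sum_ef_e^2/c_e=b^\top u$. We lift each path of Lemma~\ref{lem:current}(ii) separately.

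\emph{Step 1: a level for each edge of the path.}
Fix a path $\pi$ and its partition from Lemma~\ref{lem:path}. Let $l$ belong to a good part $J$ of order $j$. By \eqref{eq:good}, there is $a\in[1/2,\min(r_{j+1},n)]$ with $V(x_l,a)\le2\Gamma\beta a^2/\Delta(J)$. Let $i(l)$ be the largest $i\in\{1,\dots,j\}$ with $4r_i\le a$, or $0$ if there is none. In all cases $a\le4Br_{i(l)}$. From \eqref{eq:degree}, \eqref{eq:balls} and \eqref{eq:W} we obtain
\begin{equation}\label{eq:light}
c_{e_l}\lesssim\frac{B^2\Gamma\beta}{\Delta(J)}\ \text{ if }i(l)=0,\qquad
\frac{W_{P_i(x_l)}}{r_i^2}\lesssim\frac{B^2\Gamma\beta}{\Delta(J)}\ \text{ if }i=i(l)\ge1 .
\end{equation}
For the remaining parts, which are single indices, put $i(l)=0$.

\emph{Step 2: a partition of unity along the path.}
Call a segment $I$ of order $i\ge1$ \emph{active} if it contains an index $l$ with $i(l)=i$. Choose one such index, and put $P_I=P_i(x_l)$, $r_I=r_i$ and $\theta_I=\theta_{P_I}$. The segment $I$ lies in a good part $J$, so it is interior and $I^+\subset J^+$. Each index belongs to at most $3m$ of the sets $I^+$.

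Let $\zeta_I(l)=(1-\operatorname{dist}(l,I)/r_I)_+$. List the active segments by decreasing order, breaking ties arbitrarily, and define
\[
\omega_I=\zeta_I\prod_{I'\text{ before }I}(1-\zeta_{I'}),\qquad
\omega_0=\prod_I(1-\zeta_I).
\]
These functions are nonnegative and sum to one. We have $\omega_0(l)=0$ unless $i(l)=0$. The function $\omega_I$ vanishes outside $I^+$ and at its two extreme indices, and so in particular at $l=1$ and $l=\ell$. It involves only segments of order at least that of $I$. Therefore
\begin{equation}\label{eq:lip}
|\omega_I(l+1)-\omega_I(l)|\le\frac3{r_I}\sum_{s\ge0}B^{-s}\le\frac4{r_I},
\end{equation}
and this difference vanishes unless $l\in I^+$.

\emph{Step 3: the lifted path.}
For $l\in I^+$, both ends of $e_l$ are within distance $2r_I$ of the vertex that defines $P_I$. By \eqref{eq:balls} and $B\ge4$, the subdomain $P_I$ contains $e_l$, and it contains $P_{i'}(x_l)$ for every lower level $i'$.

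Send the current $\omega_0(l)$ through the base copy of $e_l$, and $\omega_I(l)$ through its copy in $P_I$. For $1\le l<\ell$, send $\omega_I(l+1)-\omega_I(l)$ from $(0,x_l)$ to $(P_I,x_l)$, through the nodes $(P_{i'}(x_l),x_l)$. This defines a unit flow $F^\pi$ from $(0,x_0)$ to $(0,x_\ell)$.

If $P'\subset P_I$, then $W_{P'}\le128\,W_{P_I}$. All links used for $I$ over $x_l$ thus have conductance at least $\theta_ID_{x_l}/(128\,r_I^2)$. The factor $r_I^2$ cancels against \eqref{eq:lip}, and we get
\begin{equation}\label{eq:onestep}
\sum_{\be\text{ copy of }e_l}\frac{c_{e_l}(F^\pi_\be)^2}{c_\be}
+\sum_{\be\text{ link over }x_l}\frac{D_{x_l}(F^\pi_\be)^2}{c_\be}
\lesssim\frac{\one_{i(l)=0}}{\theta_{e_l}}+\sum_{I:\,l\in I^+}\frac1{\theta_I}.
\end{equation}

\emph{Step 4: superposition.}
The flow $F=\sum_\pi\tau_\pi F^\pi$ is admissible, uses no leak, and satisfies $\bar F=f$. Note that $\sum_{\pi\ni e}\tau_\pi/\Delta_e=c_e$ whenever $f_e>0$. The Cauchy--Schwarz inequality gives
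\[
F_\be^2\le c_e\sum_{\pi\ni e}\tau_\pi\Delta_e(F^\pi_\be)^2,
\qquad
F_\be^2\le D_x\sum_{e\text{ entering }x}\ \sum_{\pi\ni e}\tau_\pi\Delta_e(F^\pi_\be)^2 ,
\]
for a copy $\be$ of $e$ and for a link $\be$ over $x$, respectively. With \eqref{eq:onestep},
\[
\sum_\be\frac{F_\be^2}{c_\be}\lesssim
\sum_\pi\tau_\pi\Big(\sum_{l:\,i(l)=0}\frac{\Delta_l}{\theta_{e_l}}+\sum_{I\text{ active}}\frac{\Delta(I)}{\theta_I}\Big).
\]
Insert the bounds $1/\theta_e\le\epsilon+c_e/t$ and $1/\theta_I\le\epsilon+W_{P_I}/(tr_I^2)$. By Lemma~\ref{lem:current}(ii), the terms with $\epsilon$ contribute $\lesssim\epsilon\,b^\top u\le\epsilon\beta U$.

Consider the other terms for one path. For a good part $J$ we have $\sum_{l\in J}\Delta_l\le\Delta(J)$ and $\sum_{I\subset J}\Delta(I)\le3m\Delta(J)$. By \eqref{eq:light}, this part contributes $\lesssim B^2\Gamma\beta/t$. Any other part contributes $f_{e_l}/t\le\beta/t$. By Lemma~\ref{lem:path}, the whole path contributes $\lesssim\Lambda\beta/t=\epsilon U$. Since $\sum_\pi\tau_\pi\le\beta$, the proof is complete.
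\end{proof}

\section{Quantum algorithm}\label{sec:quantum}

It remains to evaluate $\mathcal E$. The scaling factor of a large subdomain is expensive to compute, so the algorithm must need it only rarely. The leaks were chosen to make this possible.

\subsection{Preliminaries}

A block-encoding of $X$ with normalization $\alpha$ is a unitary that contains $X/\alpha$ as a block. We use the following standard tools.
\begin{enumerate}
\item[(a)] Let a matrix have $\cO(1)$ nonzero entries per row and column, at known positions and of modulus at most $a$. It has a block-encoding with normalization $\cO(a)$ that evaluates $\cO(1)$ entries. Normalizations add under sums and multiply under products \cite{GSLW}.
\item[(b)] If the nonzero singular values of $X$ are at least $s$, then $\tO(\alpha/s)$ calls give a block-encoding of the pseudoinverse $X^+$ with normalization $\cO(1/s)$. If $2\|X\|\le\alpha'\le\alpha$, then $\tO(\alpha/\alpha')$ calls lower the normalization to $\alpha'$ \cite{GSLW}.
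\item[(c)] The maximum of $N$ numbers can be found with $\tO(\sqrt N)$ queries \cite{DH}.
\item[(d)] A real entry of a unitary can be estimated to accuracy $\delta$, with any fixed failure probability, using $\cO(1/\delta)$ calls \cite{BHMT}.
\end{enumerate}
We also need a simulation method that calls different terms at different rates.

\begin{lemma}[{Low \cite[Theorem 7]{Low}}]\label{lem:Low}
Let $\mathcal H=\sum_i\mathcal H_i$ be a sum of at most $m$ Hermitian matrices, with $m$ fixed. Suppose that $\mathcal H_i$ has a block-encoding with normalization $\alpha_i\ge1$ and cost $C_i$. For $|s|=\cO(1)$, the unitary $e^{-\mathrm is\mathcal H}$ can be implemented with error $\delta$ at cost
\[
\cO\Big(\sum_i\alpha_iC_i\ \log^{2m-1}\big(2\max_i\alpha_i/\delta\big)\Big).
\]
\end{lemma}

In (a)--(c) and in Lemma~\ref{lem:Low}, the error enters the cost only through logarithms. We take each error to be a sufficiently small inverse polynomial in the parameters. The accumulated error is then negligible, and we do not mention it again.

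\subsection{Computing the scaling factors}

The numbers $W_P$ are evaluated in superposition, so they must be the same at every evaluation. We define them through random maxima, in the manner of Cohen's size estimator \cite{Cohen}.

\begin{lemma}\label{lem:W}
There are numbers $W_P$, determined by $\rho$ and by a random seed of $\cO(\log^2\NN)$ bits, that all satisfy \eqref{eq:W} with probability at least $0.99$. For a fixed seed and a subdomain $P$ of level $i$, the number $W_P$ can be computed coherently with $\tO(r_i^{d/2})$ queries.
\end{lemma}

\begin{proof}
Let $R\in[\NN,2\NN]$ be a prime. A random affine map modulo $R$ gives pairwise independent values $h(x)$, uniform in $\{1,\dots,R\}$. Put
\[
Y_P=\max_{x\in P}\frac{R\,D_x}{h(x)} .
\]
A union bound gives $\Pr[Y_P\ge8D(P)]\le1/8$. Let $y=D(P)/16$. If some $D_x\ge y$, then $Y_P\ge y$. Otherwise, the number of $x\in P$ with $RD_x/h(x)\ge y$ has mean at least $16-|P|/R\ge15$, and its variance is at most its mean. By Chebyshev's inequality, $\Pr[Y_P<y]\le1/15$.

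Thus $16Y_P$ satisfies \eqref{eq:W} with probability greater than $3/4$. Let $W_P$ be its median over $\cO(\log\NN)$ independent choices of $h$, and take a union bound over the $\cO(\NN)$ subdomains. Each maximum is computed by (c). Its value is unique, so it can be copied out and the workspace uncomputed.
\end{proof}

We draw the seed once, classically, and assume from now on that \eqref{eq:W} holds.

\subsection{Block-encoding of the rescaled problem}

Orient the edges of the rescaled network, with leaks pointing to the ground. Let $G$ have a row for each edge and a column for each node that is not grounded. Its entries are
\[
G_{\be,\bx}=\pm\sqrt{c_\be/\sigma_\bx},
\]
with a plus sign if $\be$ leaves $\bx$ and a minus sign if it enters $\bx$. All other entries vanish. The rows of the leaks form an identity matrix, so $G^\top G\succeq I$. Let $\Pi$ be the orthogonal projector onto the range of $G$.

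\begin{lemma}\label{lem:Pi}
The projector $\Pi$ has a block-encoding with normalization one that uses $\tO(B^{3/2}\eta^{-1/2})$ queries.
\end{lemma}

\begin{proof}
The matrix $G$ has $\cO(1)$ nonzero entries per row and column, at known positions. Write $G=\sum_{i\ge0}G_i$, where $G_0$ contains the rows of the copies and the leaks, and $G_i$ contains those of the links of level $i$.

For a base copy, $c_\be/\sigma_\bx\le t/(\eta t)=1/\eta$. For a copy of $e$ in a subdomain $P$ of level $i$,
\[
\frac{c_\be}{\sigma_\bx}=\frac{\theta_Pc_e}{\eta\,r_i^{d-2}\,\theta_PD_x}
=\frac{c_e}{\eta\,r_i^{d-2}D_x}\le\frac1\eta .
\]
The factor $\theta_P$ cancels. By (a), $G_0$ has a block-encoding with $\alpha_0=\cO(\eta^{-1/2})$ and $C_0=\cO(1)$.

At either end of a link of level $i$ we have $c_\be\le p(\bx)$ and $\sigma_\bx\ge\eta r_{i-1}^dp(\bx)$. The entries of its row depend on at most two numbers $W_P$, of levels $i$ and $i-1$. By Lemma~\ref{lem:W}, we may take
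\[
\alpha_i=\cO\big(\eta^{-1/2}r_{i-1}^{-d/2}\big),\qquad C_i=\tO\big(r_i^{d/2}\big).
\]
These normalizations can be taken to be at least one, since $\eta\le1/\NN$ and $r_i^d\le\NN$. Altogether, $\sum_i\alpha_iC_i=\tO(B^{3/2}\eta^{-1/2})$.

Apply Lemma~\ref{lem:Low} to
\[
\mathcal H=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},
\]
split in the same way as $G$. Its nonzero eigenvalues have modulus at least one. Phase estimation, with polylogarithmically many controlled evolutions of duration $\cO(1)$, therefore implements the projector onto the orthogonal complement of its kernel. The upper left block of this projector is $\Pi$.
\end{proof}

\begin{theorem}[Complexity with $k$ isolated eigenvalues]\label{th:main}
Fix $\gamma\in(0,1]$. Let $d\in\{2,3\}$, and let the scalar coefficient $\rho$ satisfy Hypothesis~\ref{hyp} with given numbers $k$, $\kappa$ and $\nu$. There is a quantum algorithm that solves Problem~\ref{pb:main} with
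\[
\tO\Big(\NN^{1/2+\gamma}\sqrt{(k+1)\,\kappa\,\nu}\;\epsilon^{-5}\Big)
\]
queries. It uses no information about $H$ other than these three numbers. If the input numbers have polylogarithmically many bits, the same bound holds for the number of gates.
\end{theorem}

\begin{proof}
Take $m=\lceil3/\gamma\rceil$. We have
\[
4\,w^\top A^{-1}b=(b+w)^\top A^{-1}(b+w)-(b-w)^\top A^{-1}(b-w),
\]
and the vectors $b\pm w$ satisfy the bounds of Problem~\ref{pb:main} with $2\beta$ and $2U$. It is therefore enough to treat $w=b$, with a small constant failure probability. By Theorem~\ref{th:rescale}, and after dividing $\epsilon$ by a constant, it is enough to estimate $\mathcal E$ with error $\epsilon\beta U$.

Use the variables $z_\be=F_\be/\sqrt{c_\be}$. Let $z_0$ correspond to the admissible flow that sends each $b_x$ straight through the leak at $(0,x)$. A flow is admissible if and only if $G^\top z=G^\top z_0$, that is, $\Pi z=\Pi z_0$. Since $\sigma_{(0,x)}\ge\epsilon|b_x|/U$,
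\[
\|z_0\|_2^2=\sum_x\frac{b_x^2}{\sigma_{(0,x)}}\le Y^2,\qquad Y^2:=\frac{\beta U}{\epsilon}.
\]
The objective in \eqref{eq:E} is $z^\top\mathcal Mz$, where
\[
\mathcal M=I+S^\top S,\qquad (Sz)_e=\sum_{\be\text{ copy of }e}\sqrt{c_\be/c_e}\;z_\be .
\]
Each edge has $\cO(1)$ copies, and $c_\be/c_e\le1/\epsilon$. So $\mathcal M$ is block diagonal with blocks of size $\cO(1)$, and its spectrum lies in $[1,\cO(1/\epsilon)]$. At the minimizer, $\mathcal Mz$ lies in the range of $\Pi$. Solving for it gives
\begin{equation}\label{eq:formula}
\mathcal E=z_0^\top\Pi X^{-1}\Pi z_0,\qquad X=\Pi\mathcal M^{-1}\Pi+I-\Pi ,
\end{equation}
and $X^{-1}$ has norm $\cO(1/\epsilon)$.

An entry of $\mathcal M^{-1}$ is computed with $\tO(\sqrt\NN)$ queries, by Lemma~\ref{lem:W}. By (a) and Lemma~\ref{lem:Pi}, $X$ has a block-encoding with normalization $\cO(1)$ and cost $\tO(B^{3/2}\eta^{-1/2})$. By (b), $\tO(1/\epsilon)$ calls to it give a block-encoding of $X^{-1}$ with normalization $\cO(1/\epsilon)$.

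The entries of $z_0$ are at most $Y$ in modulus. A uniform superposition over the vertices, followed by a controlled rotation, encodes the column $z_0$ with normalization $\cO(Y\sqrt\NN)$. By (b), this is lowered to $2Y$ with $\tO(\sqrt\NN)$ queries.

Multiplying the factors in \eqref{eq:formula} encodes the number $\mathcal E$ with normalization $\cO(\beta U/\epsilon^2)$. By (d), $\cO(\epsilon^{-3})$ calls estimate it with error $\epsilon\beta U$. In view of \eqref{eq:param}, the total number of queries is
\[
\tO\big(\epsilon^{-4}B^{3/2}\eta^{-1/2}\big)=\tO\Big(\epsilon^{-5}B^3\sqrt{\NN(k+1)\kappa\nu}\Big),
\]
and $B^3\lesssim\NN^\gamma$. Finally, the entries above are computed by index arithmetic, hashing and a bounded number of arithmetic operations. The cited subroutines add a polylogarithmic number of gates per call. This gives the gate bound.
\end{proof}

\begin{remark}[Relative error]
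The effective resistance $R=b^\top A^{-1}b$ between two distinct interior vertices, where $b=\delta_x-\delta_y$, can be found with relative error $\epsilon$ at the same cost and without knowing $U$. Indeed, $\|A^{-1}b\|_\infty\le R$ by the maximum principle, and $1/\rho_{\max}\lesssim R\lesssim\NN/\rho_{\min}$. Start with $U$ equal to this upper bound, and estimate $R$ with error $\epsilon U/8$. If the estimate is at most $U/4$, halve $U$ and repeat. Otherwise $R\ge U/8$, and the estimate is accepted. There are $\cO(\log(\NN\chi))$ rounds, and taking medians controls the failure probability.
\end{remark}

\subsection{General meshes with Jacobi local solves}

If the preconditioner is the inverse of the diagonal, the base copy alone is sufficient. No geometry is needed, and one obtains a block-encoding of the inverse itself. The hypothesis is stronger than before on a Cartesian mesh, where diagonal scaling leaves many small eigenvalues even for a constant coefficient.

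\begin{theorem}\label{th:jacobi}
Let $A$ be the Laplacian of a known connected graph with $\NN$ vertices and degree $\cO(1)$, with a Dirichlet condition on a nonempty set of vertices. Let the conductances be given by an oracle and lie in $[1,\chi]$. Suppose that $\lambda_{k+1}(\operatorname{diag}(A)^{-1}A)\ge1/\kappa$ and $\lambda_{\min}(A)\ge\lambda$, for given $k$, $\kappa\ge1$ and $\lambda>0$. For $\epsilon\in(0,1)$, a matrix within distance $\epsilon/\lambda$ of $A^{-1}$ has a block-encoding with normalization $\cO(1/\lambda)$ that uses
\[
\tO\Big(\kappa^{1/4}\sqrt{\NN(k+1)/\epsilon}\Big)
\]
queries.
\end{theorem}

\begin{proof}
Take $b=\delta_x$. Then $u\ge0$, and Lemma~\ref{lem:current}(i) holds with $\beta=1$ and the same proof. We claim that $\sum_ef_e^2\le h$, for a known $h=\cO((k+1)\sqrt\kappa\log(\NN\chi))$.

Fix $\delta>0$, and consider the edges with $\delta<\Delta_e\le2\delta$. Sort them by the potential of their upper ends. Cut the list into consecutive groups with total current in $[T,T+1)$, where $T=2\sqrt\kappa+2$, and a remainder with current below $T$. The upper ends of a group span an interval of potentials of some length $s$. Since each level is crossed by a current of at most one, $T\delta\le\sum f_e\Delta_e\le s+2\delta$, where the sum is over the group. Thus $s\ge(T-2)\delta$.

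Suppose that there are $3(k+1)$ groups. For each of $k+1$ successive triples, take a trapezoidal function $\psi_i$ that rises from $0$ to $1$ over the first interval and returns to $0$ over the third. For $v=\sum_ia_i\psi_i(u)$ we have
\[
v^\top Av\le\frac{2\|a\|_2^2}{(T-2)\delta},\qquad
v^\top\operatorname{diag}(A)\,v\ge\frac{T\|a\|_2^2}{2\delta}.
\]
The second bound comes from the upper ends of the middle groups, where $c_e\ge f_e/(2\delta)$. The Rayleigh quotient is thus at most $4/(T(T-2))<1/\kappa$ on a space of dimension $k+1$, a contradiction. The edges under consideration therefore have $\sum f_e\le3(k+1)(T+1)$.

All drops are at most one, and the edges with $\Delta_e\le1/(\NN\chi)$ carry $\cO(1)$ in total. Summing over dyadic $\delta$ and using $f_e\le1$ proves the claim.

Let $\widetilde A$ have the conductances $\min(c_e,t)$, with $t=\NN h\lambda/\epsilon$. Then $\widetilde A^{-1}-A^{-1}\succeq0$. Thomson's principle, applied with the flow $f$, bounds each diagonal entry of this difference by $h/t$. Its norm is at most its trace, and hence at most $\epsilon/\lambda$. In particular $\lambda_{\min}(\widetilde A)\ge\lambda/2$. Write $\widetilde A=C^\top C$, where $C$ is the weighted incidence matrix. By (a), $C$ has a block-encoding with normalization $\cO(\sqrt t)$. By (b), $\widetilde A^{-1}=C^+(C^+)^\top$ is obtained with $\tO(\sqrt{t/\lambda})$ queries.
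\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Diffusion in three dimensions}

Let $\Omega=(0,n)^3$ with $n=2^L$, and let $H$ be BPX with diagonal scaling:
\begin{equation}\label{eq:BPX}
H=\sum_{s=1,2,4,\dots,n/2}\ \sum_{z\in s\mathbb Z^3\cap\Omega}
\frac{\phi_{s,z}\phi_{s,z}^\top}{\phi_{s,z}^\top A\,\phi_{s,z}} .
\end{equation}
We need media in which contacts can be hidden almost anywhere, while $HA$ has few small eigenvalues. We use interpenetrating networks of wires whose conductivity increases with their length.

\paragraph{The media}
Let $M=32$ and $J\ge2$, with $k_0=(n/M^J)^3\ge8$. For $1\le j\le J$, tile $\Omega$ by cubes of side $M^j$, said to be of \emph{generation} $j$. Those of generation $1$ are \emph{leaves}, and the $k_0$ cubes of generation $J$ are \emph{cells}. A cube $Q$ of generation $j$ has six \emph{hubs}
\[
z_c(Q)=(\text{lowest corner of }Q)+4cM^{j-1}(1,1,1),\qquad c=1,\dots,6 .
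\]
We call $c$ the \emph{family} of the hub. Any coordinate of a hub determines its family and its generation, through its last nonzero digit in base $32$.

The \emph{staircase} between two points is the axis-parallel path that adjusts the three coordinates in turn. For $j\ge2$, the \emph{wires} of generation $j$ and family $c$ are the staircases from $z_c(Q)$ to $z_c(Q')$, where $Q$ has generation $j$ and $Q'\subset Q$ has generation $j-1$. We also allow \emph{bridges}, which are straight segments between the hubs of one family in two cells with a common face. Bridges count as wires of generation $J$.

A wire of generation $j$ has length at most $3M^j$. It is a union of edges of the grid with spacing $4M^{j-2}$, and it stays at least that far from $\partial\Omega$. At each of its points, two coordinates are hub coordinates of its family and of generation $j$ or $j-1$. Two pairs among three coordinates always overlap. Hence \emph{two wires that meet belong to the same family, and their generations differ by at most one}.

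Write $K_p=p+[0,1]^3$. If the vertex $p$ lies on a wire, set $\rho=M^{5j}$ on $K_p$, where $j$ is the largest generation of a wire through $p$. Elements of different families do not touch.

A \emph{contact} between families $c$ and $c'$ in a leaf consists of elements $K_p$ with $\rho=1$. The point $p$ ranges over $z_c+(1,1,1)$, $z_{c'}+(1,1,1)$, and the staircase from $z_c+(2,2,2)$ to $z_{c'}+(2,2,2)$. The first two elements touch only wires through $z_c$ or $z_{c'}$. The others touch no wire, because their vertices have two coordinates equal to $2$ or $3$ modulo $4$. A contact thus connects the two families and no other. In a leaf next to $\partial\Omega$, a contact from $z_c$ to the boundary is defined in the same way, with a straight line in place of the staircase. On all remaining elements, $\rho=n^{-9}$. The contrast is at most $n^{14}\le\NN^5$.

\begin{lemma}\label{lem:media}
For any choice of bridges and contacts, the preconditioner \eqref{eq:BPX} satisfies $\lambda_{\max}(HA)\le8L$ and $\lambda_{6k_0+1}(HA)\gtrsim1/L$.
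\end{lemma}

\begin{proof}
Each element lies in the support of at most $8L$ hats, which gives the first bound. For the second, let $v$ vanish at the $6k_0$ hubs of the cells, with $v^\top Av=1$. The number $v^\top H^{-1}v$ is the minimum of $\sum a_{s,z}^2\,\phi_{s,z}^\top A\phi_{s,z}$ over all expansions $v=\sum a_{s,z}\phi_{s,z}$ \cite[Chapter 2]{TW}. By the min-max principle, it suffices to find an expansion in which each $s$ contributes $\cO(1)$.

\emph{Step 1: values on the wires.}
Each element lies on $\cO(1)$ wires. The squared oscillations of $v$ along the wires of generation $j$ therefore sum to $\cO(M^j\cdot M^{-5j})$. Let $S_j$ be the sum of $v^2$ over the hubs of generation $j$. Then
\[
S_J=0,\qquad S_{j-1}\le2M^3S_j+\cO(M^{-4j}).
\]
Since $2M^3<M^4$, we get $S_j\lesssim M^{-4j}$, and consequently
\begin{equation}\label{eq:hardy}
\sum_{\text{wires }\mathsf w\text{ of generation }j}\ \max_{\mathsf w}v^2\lesssim M^{-4j}.
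\end{equation}
An element $K$ with $\rho_K\le M^{10}$ is joined to a nearby leaf hub by a chain of $\cO(1)$ elements with coefficient at least $\rho_K$. As $S_1\lesssim1$,
\begin{equation}\label{eq:fine}
\sum_{K:\,\rho_K\le M^{10}}\rho_K\max_Kv^2\lesssim1 .
\end{equation}

\emph{Step 2: the expansion.}
Call a wire of generation $j$ \emph{$s$-long} if $M^{j-2}\ge16s$. Put $\alpha_{1,z}=v(z)$. For dyadic $2\le s\le n$ and $z\in s\mathbb Z^3\cap\overline\Omega$, let $\alpha_{s,z}$ be the value of $v$ at a vertex nearest to $z$ on an $s$-long wire, if there is one within distance $4s$. Otherwise let $\alpha_{s,z}=0$. These numbers vanish on $\partial\Omega$ and for $s=n$. A wire of generation $j$ is used for $\cO(M^j/s)$ points $z$, so \eqref{eq:hardy} gives
\begin{equation}\label{eq:alpha}
\sum_z\alpha_{s,z}^2\lesssim\sum_{j:\,M^j\ge s}\frac{M^j}{s}M^{-4j}\lesssim s^{-4}\qquad(s\ge2).
\end{equation}
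Let $v_s=\sum_z\alpha_{s,z}\phi_{s,z}$. The identity $v=\sum_s(v_s-v_{2s})$ is an expansion with $a_{s,z}=\alpha_{s,z}-v_{2s}(z)$. Here $v_{2s}(z)$ is a convex combination of the numbers $\alpha_{2s,z'}$ with $|z'-z|\le s$.

\emph{Step 3: its energy.}
Let $j$ be the largest generation of a wire element in the support of $\phi_{s,z}$, or $0$ if there is none. Generation $i$ occupies $\cO(s+s^3M^{-2i})$ elements of this support. Hence
\begin{equation}\label{eq:hatenergy}
\phi_{s,z}^\top A\,\phi_{s,z}\lesssim M^{5j}/s+sM^{3j}.
\end{equation}

Suppose first that $M^{j-2}<32s$. Then \eqref{eq:hatenergy} is $\cO(s^4)$. By \eqref{eq:alpha}, these hats contribute $\cO(1)$ in total. For $s=1$ we also use \eqref{eq:fine}, which applies because then $j\le2$.

Otherwise, the support contains an element $K_p$ with $p$ on a $2s$-long wire of generation $j$, and \eqref{eq:hatenergy} is $\cO(M^{5j}/s)$. The wire vertices that define $\alpha_{s,z}$ (for $s\ge2$) and the $\alpha_{2s,z'}$ then exist, and they lie within distance $4s$ of $p$. All $s$-long wires are unions of edges of a grid with spacing at least $64s$, and disjoint edges of that grid are at least $64s$ apart. Each of these vertices therefore lies on a wire that meets the wire of $p$. It is joined to $p$ by $\cO(s)$ elements with $\rho\ge M^{5(j-1)}$. For $s=1$, the point $z$ is itself a vertex of $K_p$. In all cases,
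\[
a_{s,z}^2\lesssim sM^{-5j}\int_{|\xi-z|\le\cO(s)}\rho\,|\nabla v|^2 .
\]
These regions have bounded overlap, so the remaining hats also contribute $\cO(1)$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $\epsilon_0,k_*>0$ with the following property. Let $d=3$, let $n$ be a sufficiently large power of two, and let $k_*\le k<(n-1)^3$. There are fixed data $b=w$, $\beta$, $U$, and a family of coefficients with contrast at most $\NN^5$ that satisfy Hypothesis~\ref{hyp} with this $k$, with $\kappa=\cO(\log^2\NN)$ and with $\nu=\cO(\log\NN)$, on which Problem~\ref{pb:main} with $\epsilon=\epsilon_0$ requires
\[
\Omega\big(\sqrt{\NN k}\big)\ \text{quantum queries}\qquad\text{and}\qquad
\Omega(\NN)\ \text{classical randomized queries}.
\]
\end{theorem}

\begin{proof}
Take $k_*=48M^3$, and choose $J$ so that $6k_0\le k\lesssim k_0$. Hypothesis~\ref{hyp} will follow from Lemma~\ref{lem:media}.

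\emph{The instances.}
Order the cells as $Q_1,\dots,Q_{k_0}$, so that consecutive cells have a common face. Between $Q_i$ and $Q_{i+1}$, put bridges of families $5$ and $6$. Add bridges of families $1,2$ if $i$ is odd, and of families $3,4$ if $i$ is even. In $Q_1$, put contacts from family $5$ to the boundary and to family $1$. In $Q_{k_0}$, put a contact between families $1$ and $6$.

In each of the other cells, group the leaves into $T\asymp\NN/k_0$ pairs, called \emph{slots}. Declare half of the slots straight and half crossed. The input marks exactly one slot in each of these cells. The two leaves of a marked slot receive the contacts $1$--$3$ and $2$--$4$ if it is straight, and $1$--$4$ and $2$--$3$ if it is crossed. Each $\rho_K$ depends on at most one input bit. Family $6$ is connected to the boundary through elements with $\rho\ge1$ if and only if the number of marked crossed slots is even.

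\emph{The quantity of interest.}
Let $b=w$ be the indicator vector of the leaf hubs of family $6$, and let $\beta=(n/M)^3$. Write $\|v\|_A^2=v^\top Av$. If two vertices are connected through elements with $\rho\ge1$, then the values of any $v$ at them differ by $\cO(n^{3/2}\|v\|_A)$.

In the even case this gives $b^\top v\lesssim n^{9/2}\|v\|_A$, so that $b^\top A^{-1}b\lesssim n^9$. In the odd case, let $v$ be the indicator of the vertices connected in this way to family $6$. Then $\|v\|_A^2\lesssim n^3\cdot n^{-9}$ and $b^\top v=\beta$, so that $b^\top A^{-1}b\gtrsim n^{12}$.

In both cases, family $5$ is connected to the boundary. Comparing the hubs $z_6$ and $z_5$ of each leaf gives $b^\top v\lesssim n^6\|v\|_A$ for all $v$. So $u=A^{-1}b$ satisfies $\|u\|_A^2=b^\top u\lesssim n^{12}$. On the support of $b$, the mean of $u$ is then $\cO(n^9)$ and its oscillation is $\cO(n^{15/2})$. By the maximum principle, $\|u\|_\infty\le U$ for a fixed $U\asymp n^9$. Since $\beta U\asymp n^{12}$, an estimate with error $\epsilon_0\beta U$ determines the parity.

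\emph{Quantum queries.}
Relate an even and an odd input if they differ only in the position of the mark in one cell. Every input has $R=(k_0-2)T/2$ relatives. Ambainis's theorem \cite{Ambainis} gives the bound $\Omega(R/\sqrt{\ell_{\max}})$. Here $\ell_{\max}$ is the maximum, over related pairs and bits where they differ, of the product of the numbers of relatives of each input that differ from it at that bit. These numbers are $T/2$ for the input in which the slot is marked, and $1$ for the other. The bound is therefore $\Omega(k_0\sqrt T)=\Omega(\sqrt{\NN k})$.

\emph{Classical queries.}
Run an algorithm with $N$ queries on the two inputs of a uniformly random related pair, with the same coins. The parities it reports must differ with probability at least $1/3$. They can differ only if one of the two runs reads the slot that is marked only in the other input. Given one input and the coins, this slot is uniform among $R$ possibilities. Hence $2N/R\ge1/3$, and $N=\Omega(\NN)$.
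\end{proof}

\subsection{General positive definite matrices}

Our last result shows that Theorems~\ref{th:main} and~\ref{th:jacobi} do not follow from the distribution of the eigenvalues alone.

\begin{proposition}\label{prop:general}
For arbitrarily large $\NN$, there is a family of positive definite matrices $A$ of order $\NN$, with $\cO(1)$ nonzero entries per row at known positions, $\|A\|=\cO(1)$, $\lambda_2(A)\ge1/4$ and $\lambda_1(A)\ge\NN^{-\cO(1)}$, on which estimating a fixed diagonal entry of $A^{-1}$ within a factor of two requires $\Omega(\NN)$ quantum queries.
\end{proposition}

\begin{proof}
Take a complete binary tree with root $o$ and $T=2^h$ leaves, and put an input bit $\xi_v$ on each leaf. Give each node $v$ two unknowns $y_v,z_v$. The quadratic form of $A$ is the sum of the squares of the residuals
\[
y_v-\tfrac14y_{\mathrm{parent}(v)}\ \ (v\ne o),\qquad
z_v-\tfrac14\xi_vy_v\ \ (v\text{ a leaf}),\qquad
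z_v-\tfrac14\!\!\sum_{v'\text{ child of }v}\!\!z_{v'}\ \ (v\text{ not a leaf}),
\]
and of one last term, $z_o-4^{-2h-1}(T/2-1/100)\,y_o$.

On the hyperplane $y_o=0$, the vector $r$ of residuals is given by a square matrix within distance $1/2$ of the identity. Hence $\lambda_2(A)\ge1/4$. For $y_o=1$, the last term equals $s+a^\top r$, where
\[
s=4^{-2h-1}\Big(\sum_v\xi_v-\frac T2+\frac1{100}\Big)\ne0,\qquad\|a\|_2\le2 .
\]
Minimizing over $r$ shows that the diagonal entry of $A^{-1}$ at $y_o$ is $(1+\|a\|_2^2)/s^2$. The other unknowns have norm $\cO(\|r\|_2+|y_o|)$, so $\lambda_1(A)\gtrsim s^2$.

The entry changes by a factor of more than $2000$ between $\sum\xi_v=T/2$ and $\sum\xi_v=T/2+1$. Distinguishing these cases requires $\Omega(T)$ quantum queries, by Ambainis's theorem applied to inputs that differ in one bit.
\end{proof}

\section{Conclusions}

For scalar diffusion on Cartesian meshes in two and three dimensions, the existence of a small and effective coarse space for a Schwarz--BPX method is enough for a sublinear quantum algorithm, with polylogarithmic dependence on the contrast. In three dimensions, at a small fixed accuracy and for polylogarithmic $\kappa$, the query complexity is $\sqrt{\NN k}$ up to a factor $\NN^\gamma$, while the classical complexity is linear.

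Several questions remain open. The factor $\NN^\gamma$ and the powers of $\kappa$ and $1/\epsilon$ may well be improvable, and we have not proved a lower bound in two dimensions. Our proofs use the sign pattern of the stiffness matrix. Proposition~\ref{prop:general} shows that an extension to anisotropic diffusion or to elasticity would need some other structure in its place.

\end{document}
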